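# How long are the sequences a BEAR posterior generates? Sharp limits on length-weighted consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian embedded autoregressive (BEAR) models generate sequences of variable length. Their consistency guarantees use metrics that ignore rare long sequences, and so do not cover mean length or expected kmer counts. We determine how far the guarantees extend when total variation is weighted by a nondecreasing function $w$ of length.

Suppose the Dirichlet concentrations are bounded above and below, and the lag prior has the rapidly decaying form proposed by Amin, Weinstein and Marks. Then the posterior is consistent at every distribution with an exponential length moment if and only if $\log w(n)=o(n^{1/3})$. The same threshold holds for geometric and polynomial lag priors, given untruncated Dirichlet priors with constant concentration and at least three letters.

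At fixed lag, with a fixed positive autoregressive model, choosing the concentration by empirical Bayes gives the threshold $\log w(n)=o(\log n)$. This holds at every Markov distribution of that lag that is not a point mass and omits some homopolymer kmer. For these distributions even the posterior over mean length is inconsistent.

## 1 Introduction

A generative sequence model should produce sequences of about the right length. Amin, Weinstein and Marks [1] base their theory of BEAR models on *subexponential* distributions, whose lengths have a finite exponential moment. They show that each finite-lag Markov model is subexponential (their Proposition 5), and that the nonparametric posterior contracts in Hellinger distance around a subexponential truth (their Theorem 35).

These results leave open whether the posterior learns the length tail. Their proof controls length through a floor on the stopping probability, which they suggest dropping in practice. They also fit the prior concentration $1/h$ by empirical Bayes, and find that $h$ can diverge.

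We study consistency in the distance
$$\|p-p'\|_w=\sum_X w(|X|)\,|p(X)-p'(X)|,$$
where $w\ge1$ is nondecreasing. The choice $w(n)=n$ controls mean length and all expected kmer counts. The choice $w(n)=e^{tn}$ is the natural one for subexponential distributions. We prove three results.

1. **Posterior tails (Theorem 2).** Suppose the lag and all observed lengths are at most $\ell$, and the concentrations are bounded above and below. With high probability, a posterior draw has a length tail that decays on a scale of at most a constant times $\ell^2$. The order $\ell^2$ is attained with two letters.
2. **Unbounded lag (Theorem 9).** Under Conditions 4 and 5 on the prior, the posterior is consistent at every subexponential distribution exactly when $\log w(n)=o(n^{1/3})$. It therefore learns all polynomial moments, but can fail to learn $\mathbb E\exp(|X|^{1/3})$.
3. **Empirical Bayes (Theorem 11).** Fix the lag $L$ and a positive autoregressive model. Let the truth be lag-$L$ Markov and not a point mass, and suppose some letter never occurs $L$ times in a row. Then consistency holds exactly when $\log w(n)=o(\log n)$. With any fixed $h$, the condition $\log w(n)=o(n)$ suffices.

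**Related work.** Du et al. [9] show that maximum likelihood $n$-gram models terminate almost surely. Chi [4] shows that maximum likelihood grammars have finite size moments. Tournier [12] characterizes the integrability of exit times for random walks in a Dirichlet environment on a fixed finite graph, in terms of traps. A BEAR posterior draw is such an environment, but we need bounds that are uniform over growing graphs and arbitrary counts. On the real line, Chae et al. [2] and Li et al. [10] study posterior consistency for moments and tail indices.

Several ideas in the proofs are borrowed. That forgetting a direction of travel can slow a chain quadratically is familiar from lifted Markov chains [3, 6]. The balance between $t\ell$ and $n/\ell^2$ that produces a cube root is that of Donsker and Varadhan [8]. We also use a union bound over connected sets [5], a path Poincaré inequality (see [7]), Moser's device of testing against high powers [11], and the Varshamov–Tenengolts checksum [13].

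Three further difficulties arise here. Posterior draws do not conserve flow, as kmer counts do. The alphabet is fixed, so a slow chain must be built inside a de Bruijn graph. Finally, the posterior chooses its own lag.

Section 2 proves the tail bound and Section 3 constructs the matching example. Section 4 treats unbounded lag. Section 5 treats empirical Bayes, and uses only Lemma 6 from the earlier results.

### 1.1 Notation

The alphabet $\mathcal B$ has $B\ge2$ letters, and $\tilde{\mathcal B}=\mathcal B\cup\{\dagger\}$, where $\dagger$ is the stop symbol. The length $|X|$ includes the stop symbol. A distribution $p$ is subexponential if $\mathbb E_pe^{t|X|}<\infty$ for some $t>0$.

A *context* $k\in\mathcal B^o_L$ consists of the last $L$ symbols, padded on the left with $\emptyset$. There are at most $2B^L$ contexts, and the initial one is $k_0=\emptyset\cdots\emptyset$. Transition probabilities $v_{k,b}$ define a distribution $p_v$, and $\mathcal M_L$ is the set of these distributions. Let $P$ be the substochastic matrix of letter transitions between contexts, so that
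$$p_v(|X|>n)=(P^n1)(k_0).$$

We regard $e=(k,b)$ as an edge from $k$ to the next context $k'$. If $b=\dagger$, then $k'$ is a cemetery state at which all functions are zero. We write $\#e$ and $\#k$ for numbers of occurrences, in one sequence or in the dataset as appropriate. The contexts and edges with positive expected count under $p$ form $\mathrm{acc}_L(p)$ and $\mathrm{supp}_L(p)$. The projection $p^{(L)}$ has transitions $\mathbb E_p\#(k,b)/\mathbb E_p\#k$. Its first $L$ symbols have the same law as under $p$.

Under independent $\mathrm{Dirichlet}(\alpha_{k,b})_b$ priors, a posterior draw is
$$v_{k,b}=G_{k,b}/G_k,\qquad G_k=\sum_bG_{k,b},\qquad G_e\sim\mathrm{Gamma}(\#e+\alpha_e)\ \text{independently}.\tag{1}$$
Chernoff's bound and the inequality $\log x\le2(\sqrt x-1)$ give, for $G\sim\mathrm{Gamma}(a)$,
$$\Pr\big((\sqrt G-\sqrt a)^2\ge y\big)\le2e^{-y}.\tag{2}$$

**Definition 1.** Let $X_1,X_2,\ldots\sim p^*$ be iid. The posterior is *$w$-consistent at $p^*$* if $\Pi(\|p_v-p^*\|_w>\epsilon\mid X_1,\ldots,X_N)\to0$ in probability for every $\epsilon>0$.

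Equivalently, $\|p_v-p^*\|_w\to0$ in probability under the joint law of the data and a posterior draw. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Length tails of posterior draws

In this section the dataset is arbitrary and $0<\alpha_-\le\alpha_e\le\alpha_+<\infty$. The counts form a flow from $k_0$ to the cemetery, and the weights $G_e$ perturb this flow. At a single context the perturbation can far exceed the stopping weight. We first show that the two are comparable when summed over any set in which the chain could linger.

Define
$$\xi_e=\frac{(G_e-\#e)^2}{G_e+\#e},\qquad \xi_k=1+\sum_{e\text{ out of }k}\xi_e+\sum_{e\text{ into }k}\xi_e.$$
If $G_e>3\#e$ then $\xi_e\ge G_e/3$, and the same holds with $G_e$ and $\#e$ exchanged. Hence
$$G_e\le3(\#e+\xi_e),\qquad \#e\le3(G_e+\xi_e).\tag{3}$$
Call a set of contexts *admissible* if it is connected when directions are ignored, and it either contains a directed cycle or has at least $L$ elements.

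**Lemma 1.** *For each $\delta\in(0,1)$ there is a $K\ge1$, depending only on $\delta,B,\alpha_\pm$, such that with probability at least $1-\delta$ every admissible set $A$ satisfies*
$$\sum_{k\in A}\xi_k\le K|A|,\qquad\sum_{k\in A}G_{k,\dagger}\ge|A|/K.$$

*Proof.* Each context meets at most $\Delta=2B+2$ edges. By traversing a spanning tree, we see that at most $\Delta^{2s}$ connected sets of size $s$ contain a given context.

If $s\ge L$, there are at most $2B^s$ contexts in total. If $s<L$, an admissible set of size $s$ contains a context on a cycle of length $j\le s$. That context is determined by the $j$ letters appended around the cycle, so again there are at most $2B^s$ choices. Thus there are at most $D^s$ admissible sets of size $s$, where $D=2B\Delta^2$.

We have $\xi_e\le4(\sqrt{G_e}-\sqrt{\#e+\alpha_e})^2+4\alpha_+$, so (2) gives $\mathbb Ee^{\xi_e/8}\le3e^{\alpha_+/2}$. For a fixed set $A$ of size $s$, the sum $\sum_A\xi_k$ is at most $s$ plus twice a sum of at most $\Delta s$ independent variables $\xi_e$. Therefore
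$$\Pr\Big(\sum_A\xi_k>Ks\Big)\le e^{-(K-1)s/16}\big(3e^{\alpha_+/2}\big)^{\Delta s}.$$
The Laplace transform of the Gamma distribution gives
$$\Pr\Big(\sum_AG_{k,\dagger}<s/K\Big)\le e^s(1+K)^{-\alpha_-s}.$$
For large $K$, both bounds are at most $(\delta/4D)^s$. Summing over sets and sizes proves the lemma. $\square$

**Theorem 2.** *For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta,B,\alpha_\pm$, with the following property. Take any $N$ sequences of length at most $\ell$ and any lag $L\le\ell$. With posterior probability at least $1-\delta$,*
$$p_v(|X|>n)\le C\Big(\ell+\frac{B^L}{N+1}\Big)e^{-cn/\ell^2}\qquad\text{for all }n.$$

*Proof.* Work on the event of Lemma 1 and fix $n$. Set
$$q=2+14K^2,\qquad\gamma=\frac1{36q\ell^2},\qquad u_k=\max_{0\le i\le n}(1-\gamma)^{-i}(P^i1)(k),\qquad g_k=u_k^{q/2}.$$
Then $u\ge1$. If $u_k>1$, the maximum is attained at some $i\ge1$, so
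$$(Pu)_k\ge(1-\gamma)u_k.\tag{4}$$
Consequently every context $k$ has a letter successor $k'$ with $u_{k'}\ge(1-\gamma)u_k$. When $u_k=1$, any letter successor will do.

*Step 1: averaging over level sets.* Let $A_\tau=\{k:g_k^2>\tau\}$. From each $k\in A_\tau$, follow $L-1$ such successors. The resulting walk either has $L$ distinct contexts or contains a cycle. It stays in $A_{\tau/2}$, because $(1-\gamma)^{qL}\ge1/2$.

The union of these walks lies between $A_\tau$ and $A_{\tau/2}$, and each of its connected components is admissible. By Lemma 1,
$$\sum_{A_\tau}\xi_k\le K^2\sum_{A_{\tau/2}}G_{k,\dagger}.$$
Integrating over $\tau>0$ gives
$$\sum_k\xi_kg_k^2\le2K^2\sum_kG_{k,\dagger}g_k^2.\tag{5}$$

*Step 2: a lower bound on the energy.* Define
$$\mathcal E=q\sum_kG_ku_k^{q-1}(u-Pu)_k=q\sum_eG_eu_k^{q-1}(u_k-u_{k'}),\qquad W=\sum_k(\#k+\xi_k)g_k^2.$$
Write $d_e=g_k-g_{k'}$ and $s_e=g_k+g_{k'}$. Convexity of $x^{q/2}$ gives
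$$qu_k^{q-1}(u_k-u_{k'})\ge2g_kd_e=d_es_e+d_e^2.$$
On a stop edge the left side exceeds the right by $(q-2)g_k^2$. By (5) and the choice of $q$,
$$\mathcal E\ge\sum_eG_e(d_es_e+d_e^2)+7\sum_k\xi_kg_k^2.\tag{6}$$

The arithmetic-geometric mean inequality gives
$$|(G_e-\#e)d_es_e|\le\tfrac18(G_e+\#e)d_e^2+2\xi_es_e^2.$$
By (3), $\frac78G_e-\frac18\#e\ge\frac16\#e-\xi_e$. Since $d_e^2\le s_e^2\le2(g_k^2+g_{k'}^2)$, it follows that
$$G_e(d_es_e+d_e^2)\ge\#e\,(g_k^2-g_{k'}^2)+\tfrac16\#e\,d_e^2-6\xi_e(g_k^2+g_{k'}^2).\tag{7}$$

The first term on the right telescopes along each observed sequence, and sums to $Ng_{k_0}^2\ge0$. Each sequence reaches the cemetery in at most $\ell$ steps, so Cauchy–Schwarz along it gives
$$\sum_k\#k\,g_k^2\le\ell^2\sum_e\#e\,d_e^2.$$
Summing (7) and using (6), we obtain $\mathcal E\ge W/(6\ell^2)$.

*Step 3: an upper bound on the energy.* Use (4) where $u_k>1$, and $(u-Pu)_k\le1$ where $u_k=1$. With (3), this gives
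$$\mathcal E\le3q\gamma W+3q\sum_k(\#k+\xi_k)\le\frac W{12\ell^2}+3q(N\ell+2KB^L).$$
The last step applies Lemma 1 to the set of all contexts. Comparing the two bounds,
$$(N+1)u_{k_0}^q\le W\le36q\ell^2(N\ell+2KB^L).$$
Since $q\ge3$, we get $u_{k_0}\le C(\ell+B^L/(N+1))$. Finally, $(P^n1)(k_0)\le(1-\gamma)^nu_{k_0}$. $\square$

*Remark 1.* The theorem remains true if each Dirichlet distribution is conditioned on a floor $v_{k,\dagger}\ge\nu$. The variable $v_{k,\dagger}$ is independent of the normalized letter probabilities, and conditioning increases it stochastically. There is therefore a coupling under which conditioning can only decrease the entries of $P$.

## 3 Tandem repeats

In this section we construct two-letter sequences of length $2m$ whose Markov projection has a tail on the scale $m^2$. A checksum of the context moves steadily around a circle along each sequence. The projection does not retain the direction of travel, and so diffuses.

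Identify two letters with $\pm1$. Let $m\ge25$ be odd, and let $L=m-1$. For a context $k=(x_1,\ldots,x_{m-1})\in\{\pm1\}^{m-1}$, define integers $s,V,Q,\Phi,H$ by
$$s=\sum_jx_j,\qquad V=\sum_jjx_j=mQ+\Phi\quad(0\le\Phi<m),\qquad H=\Phi-Q.$$
Appending a letter $y$ and writing $\sigma=s+y$, we find
$$V(k')=V(k)-\sigma+my.\tag{8}$$

Let $\mathcal W$ be the set of words in $\{\pm1\}^m$ with sum $\pm1$. By (8), rotating such a word changes the checksum $\Phi$ of its first $m-1$ letters by $-\sigma$ modulo $m$. Each rotation class therefore has $m$ elements, one for each value of $\Phi$. Define $r_m$ to be the law of
$$X=(x_1,\ldots,x_m,x_1,\ldots,x_{m-1},\dagger),$$
where $x$ is uniform among the words of $\mathcal W$ with $\Phi=0$.

**Proposition 3.** *Every sequence drawn from $r_m$ has length $2m$, but for all $n$,*
$$r_m^{(m-1)}(|X|>n)\ge\frac1{8m}e^{-632n/m^2}.$$

*Proof.* Each word of $\mathcal W$ occurs exactly once as an $m$-mer among the sequences in the support of $r_m$. Stops occur only at $\Phi=0$. So at an accessible unpadded context with $\Phi\ne0$, the projection appends a uniform sign if $s=0$, and appends $-s/2$ if $s=\pm2$.

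When $\Phi$ does not wrap around, (8) gives $H(k')=H(k)-\sigma-y$. Thus, for $2\le\Phi\le m-2$, the value of $H$ moves by $\pm2$ with equal probabilities if $s=0$, and is unchanged otherwise. Also,
$$|V|\le\sum_{j=1}^{m-1}|j-m/2|+\frac m2|s|\le\frac{(m+1)^2}4,\qquad\text{so}\qquad|H-\Phi|\le\frac m4+2.\tag{9}$$

On accessible unpadded contexts with $|H-m/2|<m/8$, set
$$\psi=\cos\big(4\pi(H-m/2)/m\big),$$
and set $\psi=0$ elsewhere. By (9), $\psi>0$ implies $2\le\Phi\le m-2$. The cosine is nonpositive at any context reached by one step out of this region. The addition formula for cosines therefore gives
$$P\psi\ge\cos(8\pi/m)\,\psi\ge e^{-632/m^2}\psi.$$
Hence $P^n1\ge\frac12e^{-632n/m^2}$ on the set $A=\{\psi\ge1/2\}$.

It remains to reach $A$. Along each sequence in the support of $r_m$, the checksum runs monotonically between $1$ and $m-1$. By (9), $H$ crosses $m/2$ in steps of size at most $2$, so the sequence visits $A$.

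Let $\varphi_k$ be the probability that the projection, started at $k$, visits $A$. Let $\mu_e=\mathbb E_{r_m}\#e$. We have $\varphi=P\varphi$ off $A$ and $\varphi=1$ on $A$. Using this fact for the middle equality, and telescoping for the other two,
$$\varphi_{k_0}=\sum_e\mu_e(\varphi_k-\varphi_{k'})=\sum_e\mu_e\varphi_k(\varphi_k-\varphi_{k'})=\tfrac12\varphi_{k_0}^2+\tfrac12\sum_e\mu_e(\varphi_k-\varphi_{k'})^2.$$
Along each sequence, $\varphi$ falls from $1$ to $0$ in at most $2m$ steps. The last sum is thus at least $1/(2m)$, and $\varphi_{k_0}\ge1/(4m)$. The strong Markov property completes the proof. $\square$

*Remark 2.* Take a dataset with many copies of each sequence in the support of $r_m$, in equal numbers. With posterior probability tending to one, every supported transition has at least $1-m^{-2}$ times its projected probability. Then $p_v(|X|>n)\ge e^{-634n/m^2}/(8m)$ for all $n$. So the order $\ell^2$ in Theorem 2 cannot be improved on any alphabet.

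## 4 Weighted consistency in the infinite $L$ case

We now place a prior on the lag. The first condition below is enough for consistency. The second describes the priors for which we also prove the converse.

**Condition 4.** *The lag prior satisfies $\log(1/\pi(L))\le C^L$. Given $L$, a floor $\nu\in[0,1)$ is drawn, with $\nu\le e^{-L^2}$ for all large $L$. Given $L$ and $\nu$, the vectors $v_k$ are independent $\mathrm{Dirichlet}(\alpha_{k,b})_b$ variables conditioned on $v_{k,\dagger}\ge\nu$. The concentrations lie in a fixed interval $[\alpha_-,\alpha_+]\subset(0,\infty)$.*

**Condition 5.** *One of the following holds.*

*(a) $\log(1/\pi(L))=(a+o(1))\rho^L$ for some $a>0$ and $\rho>B$.*

*(b) $\log(1/\pi(L))=O(B^L)$, $B\ge3$, $\nu=0$, and all concentrations equal one constant $\alpha$.*

Case (a) includes the prior $\pi(L)\propto\exp(-B^{(1+c)L})$ recommended in Section H.3.3 of [1]. It also includes the explicit form of their Condition 29, in which an index $i\ge2$ has mass proportional to $e^{-i^\omega}$, lag $\lceil c_2\log_Bi\rceil$ and floor $e^{-i^{c_1}}$. Case (b) includes the Jeffreys prior on DNA with a geometric or polynomial lag prior.

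Write $Z_L$ for the marginal likelihood at lag $L$. Let $\hat p$ be the empirical distribution and $\hat Z=\prod_i\hat p(X_i)$. For every distribution $p$,
$$\prod_ip(X_i)=\hat Z\,e^{-N\,\mathrm{KL}(\hat p\|p)}\le\hat Z.\tag{10}$$
We will use a standard prior mass bound.

**Lemma 6.** *Suppose $T\ge\#k\vee2$ and $\nu\le1/(2(B+1)T)$. For any probability vector $\bar v_k$, the factor that context $k$ contributes to the marginal likelihood is at least $T^{-C}\prod_b\bar v_{k,b}^{\#(k,b)}$. Here $C$ depends only on $B$ and $\alpha_\pm$.*

*Proof.* Consider the vectors $(1-1/T)\bar v_k+z/T$, where $z$ is a probability vector with all entries at least $1/(2(B+1))$. They satisfy the floor. Their volume and their prior density are each at least $T^{-C}$. Their likelihood is at least $(1-1/T)^T\ge1/4$ times that of $\bar v_k$. $\square$

### 4.1 Consistency below the threshold

**Proposition 7.** *Assume Condition 4. If $\log w(n)=o(n^{1/3})$, the posterior is $w$-consistent at every subexponential $p^*$.*

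*Proof.* Say $\mathbb Ee^{t|X|}<\infty$, and let $\ell=\lceil(2/t)\log N\rceil$. With probability tending to one, all observations have length at most $\ell$.

*Step 1: a crude unweighted rate.* Let $D=\lfloor\kappa\log N\rfloor$, with $\kappa>0$ small enough that $\log(1/\pi(D))$ and $(B+1)^D$ are $O(N^{1/2})$. As in Lemma 3 of [1], define $\bar v$ at lag $D$ by the empirical transitions on padded contexts and uniform transitions elsewhere. Then
$$p_{\bar v}(X)\ge\hat p(X)(B+1)^{-(|X|-D)_+}.$$
The sum $\sum_i(|X_i|-D)_+$ has mean $O(Ne^{-tD})$. By Lemma 6 and Markov's inequality, there is an $\eta\in(0,1/4)$ such that $\pi(D)Z_D\ge\hat Z\exp(-N^{1-2\eta})$ with probability tending to one.

By (10), the posterior mass of $\{\mathrm{KL}(\hat p\|p_v)>2N^{-2\eta}\}$ then tends to zero. In addition,
$$\mathbb E\|\hat p-p^*\|_1\le\sqrt{(B+1)^D/N}+2p^*(|X|>D).$$
Applying Pinsker's inequality and decreasing $\eta$, we get, with probability tending to one,
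$$\|p_v-p^*\|_1\le N^{-\eta}.\tag{11}$$

*Step 2: lengths up to the lag.* Let $L$ be the sampled lag and $R=L\vee2\ell$. We claim that, with probability tending to one,
$$p_v(|X|>n)\le e^{-cn}\qquad\text{for }2\ell\le n\le R.\tag{12}$$
If $L\le2\ell$, this follows from (11).

If $L>2\ell$, symbols $\ell+1,\ldots,L$ are generated from distinct padded contexts that the data never visit. Given $L$ and $\nu$, their stopping probabilities are independent, with means at least $s_0=\alpha_-/((B+1)\alpha_+)$. The posterior mean of $p_v(|X|>n)$ is therefore at most $(1-s_0)^{n/2}$ for $2\ell\le n\le L$. Markov's inequality and a union bound give (12).

*Step 3: longer lengths.* Fix $\delta>0$. Apply Theorem 2 and Remark 1 conditionally on $L$ and $\nu$, with $R$ in place of $\ell$. Except with probability $\delta+o(1)$, for all $n\ge R$,
$$p_v(|X|>n)\le\min\big\{e^{-cR},\ e^{CR-cn/R^2}\big\}.$$
Use the first bound when $n\le2CR^3/c$, and the second otherwise. Together with (12), this gives $p_v(|X|>n)\le e^{-c'n^{1/3}}$ for all $n\ge2\ell$, where $c'>0$ does not depend on $N$ or $L$. Hence
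$$\|p_v-p^*\|_w\le w(2\ell)N^{-\eta}+\sum_{n\ge2\ell}w(n+1)\big(e^{-c'n^{1/3}}+Ce^{-tn}\big)\to0.$$
Since $\delta$ was arbitrary, the result follows. $\square$

### 4.2 Inconsistency at the threshold

The repeats $r_m$ are slow at lag $m-1$. We add further components that force the posterior to select exactly this lag.

**Proposition 8.** *Suppose $\limsup_n n^{-1/3}\log w(n)>1000\,t^{2/3}$ for some $t>0$. There is a $p^*$ with $\mathbb E_{p^*}e^{t|X|}<\infty$ that has the following property. For every prior satisfying Conditions 4 and 5, there are sample sizes $N_j\to\infty$ along which $\|p_v-p^*\|_w\to\infty$ in probability. Along the same sample sizes, for every $s>0$,*
$$\Pi\big(\mathbb E_{p_v}e^{s|X|}=\infty\mid X_1,\ldots,X_{N_j}\big)\to1\quad\text{in probability}.$$

*Proof. Step 1: the distribution.* Choose $n_j\to\infty$ with $\log w(n_j)\ge1000t^{2/3}n_j^{1/3}$. Let $m_j$ be the least odd integer that is at least $(n_j/t)^{1/3}$, and set $\varepsilon_j=e^{-3tm_j}$. Pass to a subsequence for which
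$$m_1\ge25,\qquad m_{j+1}>2m_j+1,\qquad\sum_j3m_j^4\varepsilon_j\le1,\qquad\sum_{i>j}3m_i^4\varepsilon_i\le e^{-m_j^2}.$$

Let $U_m$ consist of $m-1$ copies of $+1$ followed by a stop. If $B\ge3$, call a third letter $0$, and let $b_m$ be uniform on the sequences $(y,0,+1,\dagger)$ with $y\in\mathcal B^{m-2}$. If $B=2$, let $b_m$ be the zero measure. Define
$$p^*=\varepsilon_0\delta_\dagger+\sum_{j\ge1}\varepsilon_j\big(r_{m_j}+m_j^4\delta_{U_{m_j}}+m_j^4b_{m_j}\big),$$
where $\varepsilon_0$ normalizes the sum. Sequences in the $j$th term have length at most $2m_j$, so $\mathbb E_{p^*}e^{t|X|}<\infty$.

Drop the index $j$ and put $L=m-1$. Let $\Lambda=\log(1/\pi(L))$ in case (a), and $\Lambda=B^m$ in case (b). Take
$$N=\big\lceil\Lambda/(\varepsilon m^2)\big\rceil=e^{O(m)}.$$
With probability tending to one, no term beyond the $j$th is sampled. Condition on this event. The data are then iid from $p^\circ$, the normalized sum of the terms up to the $j$th.

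Let $N_r$ and $N_U$ count the observations from $r_m$ and $U_m$. By Chernoff bounds, with probability tending to one,
$$N_r\le2\Lambda/m^2,\qquad N_U\ge m^2\Lambda/2.$$
In case (b), each sequence in the support of $b_m$ has expected count $(1+o(1))B^2m^2$. A union bound shows that all these counts are of order $m^2$.

*Step 2: the evidence for lag $L$.* Define $\bar v$ by the empirical transitions on padded contexts. On unpadded contexts visited by $U_m$ or $b_m$, give probability one to the unique observed successor. Use uniform transitions elsewhere.

Observations from $r_m$ then have probability at least $\hat p(X)(B+1)^{-(m+1)}$. All others have probability at least $\hat p(X)$. Lemma 6, with $T=2mN$, gives
$$Z_L\ge\hat Z\exp(-C\Lambda/m-CmB^m).\tag{13}$$

*Step 3: shorter lags.* At any lag $L'\le m-2$, the sequences $U_m$ and $U_{m-1}$ stop from the same context. Therefore $p_v(U_{m-1})\ge p_v(U_m)$.

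The sequence $U_{m-1}$ is not in the data. Moving its mass to $U_m$ multiplies the likelihood by at least $2^{N_U}$, so (10) gives $Z_{L'}\le2^{-N_U}\hat Z$. By (13), $\pi(L)Z_L\ge\hat Ze^{-Cm\Lambda}$. The posterior mass of shorter lags thus tends to zero.

*Step 4: longer lags.* In case (a), (13) gives $\pi(L)Z_L\ge\hat Ze^{-(1+o(1))\Lambda}$, whereas
$$\sum_{L'>L}\pi(L')Z_{L'}\le\hat Ze^{-(\rho-o(1))\Lambda}.$$

In case (b), we compare the factors of $Z_L$ and $Z_{L'}$ for $L'>L$. The contexts that generate the first $L$ symbols contribute equally to both. A context seen $M$ times, always with the same successor, contributes
$$\frac{\Gamma(\alpha+M)\,\Gamma((B+1)\alpha)}{\Gamma(\alpha)\,\Gamma((B+1)\alpha+M)}\asymp M^{-B\alpha}.$$
The last two symbols of the sequences from $b_m$ use $B^{m-2}+B^{m-3}$ such contexts at lag $L$, and $2B^{m-2}$ at lag $L'$. All have $M\asymp m^2$, and no other component visits them.

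The remaining factors of $Z_{L'}$ are at most one. The remaining factors of $Z_L$ come from contexts in $\{\pm1\}^L$. By Lemma 6 their product is at least $\exp(-CmN_r-Cm2^m)=e^{-o(\Lambda)}$. Hence, for large $j$ and uniformly in $L'>L$,
$$Z_{L'}/Z_L\le e^{-c\Lambda\log m}.$$
This outweighs $1/\pi(L)\le e^{C\Lambda}$. In both cases, the posterior concentrates on lag $L$.

*Step 5: the transitions.* Let $v^\circ$ be the transitions of $(p^\circ)^{(L)}$. There are $e^{O(m)}$ edges $(k,b)\in\mathrm{supp}_L(r_m)$. For each one, $\#(k,b)$ and $\#k$ are sums of independent terms in $[0,2m]$, with means at least $\Lambda2^{-m}/m^2\ge e^{cm}$.

By Chernoff bounds and (2), with probability tending to one, all the corresponding $G_{k,b}$ and $G_k$ are within a factor $1+O(m^{-3})$ of these means. Thus
$$v_{k,b}\ge(1-m^{-2})v^\circ_{k,b}\qquad\text{on }\mathrm{supp}_L(r_m).\tag{14}$$
Conditioning on a floor does not change this conclusion. Indeed, under (1),
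$$\Pr(v_{k,\dagger}<\nu)\le\Pr(G_{k,\dagger}<\sqrt\nu)+\Pr(G_k>1/\sqrt\nu)\le C\nu^{\alpha_-/2}+(T+C)\sqrt\nu.$$
The sum over contexts tends to zero, because $\nu\le e^{-L^2}$.

*Step 6: the tail.* Under $v^\circ$, the law of the first $L$ symbols is at least $\varepsilon$ times their law under $r_m$. On unpadded contexts in $\mathrm{acc}_L(r_m)$, the transitions $v^\circ$ equal those of $r_m^{(L)}$. So (14) and Proposition 3 give, for all $n$,
$$p_v(|X|>n)\ge\frac{\varepsilon}{8m}e^{-634n/m^2}.\tag{15}$$
This proves the claim about exponential moments.

At $n=n_j\le tm^3$, the right side of (15) is at least $e^{-637tm}/(8m)$. In comparison, $p^*(|X|>n_j)\le Ce^{-tn_j}$ is negligible. Since $\log w(n_j)\ge(1000-o(1))tm$,
$$\|p_v-p^*\|_w\ge w(n_j)\big(p_v(|X|>n_j)-p^*(|X|>n_j)\big)\to\infty.\qquad\square$$

We can now state the main result.

**Theorem 9.** *Assume Conditions 4 and 5. The BEAR posterior is $w$-consistent at every subexponential distribution if and only if $\log w(n)=o(n^{1/3})$.*

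*Proof.* Sufficiency is Proposition 7. If the condition on $w$ fails, Proposition 8 applies for small enough $t$. $\square$

## 5 Empirical Bayes in the finite $L$ case

Theorem 2 requires concentrations that are bounded below. In this section we show what happens when empirical Bayes sends them to zero.

Fix a lag $L$ and an autoregressive model with transition probabilities $f_{k,b}>0$. The prior is $v_k\sim\mathrm{Dirichlet}(f_{k,b}/h)_b$, with no floor, and $h_N$ maximizes the marginal likelihood. For $p^*\in\mathcal M_L$, define
$$d=|\mathrm{supp}_L(p^*)|-|\mathrm{acc}_L(p^*)|,\qquad\sigma_k=\sum_{b:(k,b)\in\mathrm{supp}_L(p^*)}f_{k,b},\qquad\lambda=\sum_{k\in\mathrm{acc}_L(p^*)}(1-\sigma_k).$$
The following rate is outlined in Section F.2 of [1]. We give a proof for fixed $f$.

**Lemma 10.** *If $d>0$ and $\lambda>0$, then $h_N/\log N\to\lambda/d$ almost surely.*

*Proof.* Put $a=1/h$, and write $x^{(n)}$ for the rising factorial. Almost surely, all supported counts are of order $N$. The marginal likelihood is
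$$Z(a)=\prod_k\frac{\prod_b(af_{k,b})^{(\#(k,b))}}{a^{(\#k)}}.$$
It equals a Dirichlet marginal likelihood on the supported edges, multiplied by
$$r(a)=\prod_k(a\sigma_k)^{(\#k)}/a^{(\#k)}.$$
So $Z(a)\le r(a)\hat Z_L$, where $\hat Z_L$ is the maximum likelihood at lag $L$.

The function $r$ is nonincreasing, and $r(a_0)\asymp N^{-a_0\lambda}$ for fixed $a_0$. Lemma 6 gives $Z(1)\ge N^{-C}\hat Z_L$. For a large enough constant $a_0$, we may therefore restrict to $a\le a_0$. Uniformly on this range,
$$a\,(\log Z)'(a)=d-a\big(\lambda\log N+O(1)\big).$$
A maximizer thus exists for large $N$, and satisfies $a=d/(\lambda\log N+O(1))$. $\square$

**Theorem 11.** *Suppose $p^*\in\mathcal M_L$ is not a point mass, and some homopolymer context $k^*=(b,\ldots,b)$ is not in $\mathrm{acc}_L(p^*)$.*

1. *For each fixed $h$, the posterior is $w$-consistent at $p^*$ whenever $\log w(n)=o(n)$.*
2. *The empirical Bayes posterior is $w$-consistent at $p^*$ if and only if $\log w(n)=o(\log n)$.*
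3. *Almost surely, $\liminf_N\Pi_{h_N}\big(\mathbb E_{p_v}|X|>N\mid X_1,\ldots,X_N\big)>0$.*

*Proof.* The assumptions give $d>0$ and $\lambda>0$. Let $v^*$ be the transitions of $p^*$. For both choices of $h$, the concentrations are eventually bounded above. By (1) and the central limit theorem, $\|v_k-v_k^*\|_1=O_P(N^{-1/2})$ at accessible contexts. Coupling the two chains until they first disagree gives
$$\|p_v-p^*\|_1\le\sum_{k\in\mathrm{acc}_L(p^*)}\mathbb E_{p^*}[\#k]\,\|v_k-v_k^*\|_1=O_P(N^{-1/2}).\tag{16}$$

*Fixed $h$.* At inaccessible contexts, the stopping probabilities keep their prior law. From each accessible context there is a supported path to a stop, whose probability converges to a positive limit. So for each $\delta>0$ there are $c,C$ such that $p_v(|X|>n)\le Ce^{-cn}$ for all $n$, except with probability $\delta+o(1)$. Together with (16), this proves claim 1.

*Unseen edges under empirical Bayes.* For an unsupported edge $e$, put $Y_e=-\log G_e/\log N$. By Lemma 10 and the Gamma density, almost surely, for each $x>0$,
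$$\Pr(Y_e>x\mid X_1,\ldots,X_N)=(1+o(1))N^{-xf_e/h_N}\to e^{-xdf_e/\lambda}.\tag{17}$$
Thus the $Y_e$ converge to independent exponential variables.

*Sufficiency in claim 2.* By (17), for each $\delta>0$ there is an integer $M$ such that all stopping probabilities are at least $N^{-M}$, except with probability $\delta+o(1)$. Then $p_v(|X|>n)\le e^{-\sqrt n}$ for $n\ge N^{2M}$. If $\log w(n)=o(\log n)$, these lengths contribute $o(1)$ to $\|p_v-p^*\|_w$. By (16), shorter lengths contribute at most $w(N^{2M})\,O_P(N^{-1/2})=o_P(1)$.

*Necessity and claim 3.* Fix an integer $M\ge1$. Consider the path that appends $b$ to $k_0$ exactly $L$ times, ending at $k^*$. Require $Y_e<1$ on its unsupported edges and on the loop $(k^*,b)$. Require $Y_e>M+2$ on all other edges out of $k^*$. By (17), the posterior probability of this event has a positive limit.

With probability tending to one, every $G_k$ is at most $N^2$ and every supported $G_e$ is at least one. On the event, each edge of the path then has probability at least $N^{-3}$. The probability of leaving $k^*$ in one step is at most $BN^{-M-1}$. Therefore, for large $N$,
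$$p_v(|X|>N^M)\ge\tfrac12N^{-3L}.\tag{18}$$
Taking $M=3L+2$ proves claim 3.

If $\log w(n)\ne o(\log n)$, then $w(n)\ge n^\beta$ for some $\beta>0$ and infinitely many $n$. Choose $M>3L/\beta$, and for these $n$ take $N=\lceil n^{1/M}\rceil$. With posterior probability bounded away from zero, (18) gives
$$\|p_v-p^*\|_w\ge n^\beta\big(\tfrac12N^{-3L}-p^*(|X|>n)\big)\to\infty.\qquad\square$$

## 6 Use in practice

When the concentrations are bounded above and below, Proposition 7 supports dropping the floor on stopping probabilities. The posterior still learns mean length, expected kmer counts and every polynomial moment. By Proposition 8, its draws need not be uniformly subexponential, and the floors of [1] do not prevent this.

Fitting $h$ has a larger effect. In the setting of Theorem 11, unseen transition weights become random powers of $N$. An unseen homopolymer can then hold the chain for long enough to outweigh the small chance of entering it. Fixing $h$ removes the problem.

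Our results concern posterior draws, and make no claim about generation from posterior mean transitions. The failure in Proposition 8 occurs along a subsequence of sample sizes, and its constants are not optimized. We have not treated empirical Bayes with a growing lag or with jointly fitted autoregressive parameters.
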